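# Sparse Depth Sensing in 3D from Scattered Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a depth image from a few of its $n$ pixels by minimizing the $\ell_1$ norm of its second differences. Ma, Carlone, Ayaz and Karaman proved that a sign consistent image is optimal for this program when entire pairs of rows and columns are measured. We ask: *do isolated pixels suffice, and how many are needed?* The first contribution extends their theorem to general sample sets, including lattices and random pixels, with an exact description of the solution set and an a priori error bound. The second is a set of sharp sample counts. If curvatures of opposite signs are $L$ pixels apart, $\Theta(\sqrt n+n/L^2)$ samples are necessary and sufficient, whereas rows and columns require $\Omega(n/L)$. A generic piecewise planar scene needs $O(1)$, $\Theta(\log n)$ or $\Theta(\sqrt n)$ interior samples, according to the signs of its edges and the presence of jumps. The third is a reweighted linear program that recovers every generic continuous piecewise planar scene exactly from $O(\log n)$ well-placed pixels, in place of $\Theta(\sqrt n)$.

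## I. Introduction

Small range sensors return a few scattered readings, from which a robot must infer a dense depth profile. Ma et al. [1] proposed to select the profile whose second differences have the least $\ell_1$ norm. Their analysis rests on *sign consistency*, the absence of changes in the sign of the curvature between samples. For 2D profiles (laser scans) sampled in adjacent pairs, sign consistency is equivalent to optimality [1, Theorem 13].

For 3D profiles (depth images), their results leave four gaps. The optimality theorem [1, Theorem 17] requires a grid of complete double rows and columns, although the experiments use isolated pixels. It has no converse. The error bound [1, Proposition 18] depends on the computed solution. Finally, exact recovery [1, Proposition 8] requires every edge pixel to be measured.

**Contribution.** We address all four.

Our first contribution (Section V-A) is the main theorem. A profile is optimal as soon as the local spacing of the samples is a small fraction of the local distance between edges of different signs. The theorem also identifies every other minimizer. The 3D theorem of [1] is the special case of one sign pattern and no interior samples.

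Our second contribution (Section V-B) consists of matching lower bounds. In particular, for piecewise planar scenes and sparse random samples, sign consistency is necessary as well as sufficient. Section V-C treats noise.

Our third contribution (Section VI) is a choice of fixed weights that makes the true profile the unique minimizer.

The main tool is a one-sided Poincaré inequality (Lemma 14). A function that vanishes on scattered samples is bounded by its curvature of one sign alone, with a constant independent of the resolution. All proofs are in the appendices.

## II. Related Work

**2D profiles.** This case is well understood. Debarre et al. [2] and Hanin [3] describe all interpolants of minimal second-order variation for arbitrary sample locations. Boursier and Flammarion [4] show that the convex weight $\sqrt{1+x^2}$ makes the minimizer unique. Section VI carries their idea to images.

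**3D profiles.** Ambrosio et al. [5], [6] study the Hessian–Schatten variation, including embeddings and the existence of minimizers under point constraints. The penalty of [1] also appears in denoising on lattices [7]. Cai et al. [8] bound the error of first-order total variation inpainting from random pixels, and Bonito et al. [9] find sampling rates for convex functions. Holler and Wirth [10] recover axis-aligned piecewise constant images exactly from Fourier data. To our knowledge, the results of [1] remain the best conditions under which a given image solves the second-order program with pixel samples.

**Borrowed ideas.** Our sampling condition is modeled on the local feature size condition of Amenta and Bern [11]. The cyclic step in Lemma 14 is inspired by Tartar's four-point configuration for separately convex functions [12]. The propagation rule in Lemma 16 is that of modified bootstrap percolation [13]. The certificate in Proposition 5 is a discrete Hellan–Herrmann–Johnson moment field [14], and Lemma 15 is a standard Whitney construction [15].

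## III. Preliminaries and Notation

Pixels are points of $\mathbb Z^2$. Distances use the maximum norm $|\cdot|$, and $\|\cdot\|$ is the Euclidean norm. We write $W(x,t)=\{y\in\mathbb Z^2:|y-x|\le t\}$ and $a_\pm=\max(\pm a,0)$. An *$\ell$-square* is a block of $\ell\times\ell$ pixels. Logarithms are in base 2.

The image $\Omega=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$ has $n$ pixels, and $N=\max(N_1,N_2)$. A *profile* is a function $z:\Omega\to\mathbb R$.

Fix a finite set $V$ of nonzero integer vectors containing $e_1,e_2$, and let $b=\max_{v\in V}|v|$. The *curvature* on the *stencil* $\{x-v,x,x+v\}$ is
$$D_vz(x)=z(x-v)-2z(x)+z(x+v).$$
We abbreviate $D_i=D_{e_i}$. Sums and conditions involving curvatures of a profile range over stencils inside $\Omega$. The *edge set* consists of the pixels with some nonzero curvature. The *frame* consists of the first and last $2b$ rows and columns.

Constants $C$ depend only on $V$ and may change from line to line.

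## IV. Problem Formulation

We observe a profile $z^\diamond$ on a sample set $\mathcal M\subseteq\Omega$ and solve
$$\min_z\ f(z)=\sum_{x}\sum_{v\in V}|D_vz(x)|\quad\text{subject to } z=z^\diamond\text{ on }\mathcal M.\tag{L1}$$
For $V=\{e_1,e_2\}$ this is the 3D program of [1]. Larger sets $V$ are needed only in Section VI.

A pixel is *known* if it lies in $\mathcal M$ or outside $\Omega$, and *unknown* otherwise. Let $\mathcal F$ be the set of unknown frame pixels. The optimality theorem of [1] assumes $\mathcal F=\emptyset$.

We need one length that describes the samples and one that describes the profile.

**Definition 1 (Sampling radius).** Let $\ell\ge4$ and $k=\lceil2\log\log\ell\rceil$. An *upward ladder* in an $\ell$-square is a sequence $a_0,\dots,a_k$ of its known pixels, with repetitions allowed, such that $a_{j+1}$ is not lower than $a_j$ and their columns are at least $2^{-j-5}\ell$ apart. Ladders in the other three directions are defined by rotation.

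For unknown $x$, the *sampling radius* $\rho(x)$ is the least $\ell\ge 4$ such that every $\ell$-square in $W(x,50\ell)$ contains ladders in all four directions. For known $x$ we set $\rho(x)=0$. We write $W_x=W(x,50\rho(x))$.

For example, alternating between two distant samples of one row gives an upward ladder.

**Definition 2 (Sign consistency at a scale).** A *scale* is a 1-Lipschitz function $r:\mathbb R^2\to[0,\infty)$, with $r\le\min(N_1,N_2)$ if $\mathcal F\ne\emptyset$. The profile $z^\diamond$ is *sign consistent at scale $r$* if its edge set can be partitioned into classes $\mathcal E_\sigma$, $\sigma\in\{\pm1\}^V$, such that:

1. $\sigma_vD_vz^\diamond\ge0$ on $\mathcal E_\sigma$ for every $v\in V$;
2. no pixel $x$ is at distance less than $r(x)$ from two of the sets $\mathcal E_\sigma$, $\mathcal F$.

The *tube* of a class is $\mathcal T_\sigma=\{x:\operatorname{dist}(x,\mathcal E_\sigma)\le r(x)/2\}$.

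Every profile is sign consistent at some scale: take the distance to the second nearest of these sets, capped at $\min(N_1,N_2)$.

## V. Analysis: Optimality, Sample Complexity and Error Bounds

Table I compares the results with those of [1].

| Question | Ma et al. [1] | This paper |
|---|---|---|
| Samples that ensure optimality | double rows and columns | any set with $\rho\le cr$ (Theorem 4) |
| Error bound | a posteriori | a priori and local (Theorem 4) |
| Samples at sign separation $L$ | $\Omega(n/L)$ | $\Theta(\sqrt n+n/L^2)$ (Theorem 6) |
| Geometric converse | none | generic scenes (Theorem 8, Corollary 9) |
| Exact recovery of continuous scenes | $\Theta(\sqrt n)$ samples | $O(\log n)$, with weights (Corollary 13) |

*Table I. Results for 3D profiles.*

### A. Reconstruction from Noiseless Samples

For the usual sampling patterns, $\rho$ is essentially the spacing of the samples.

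**Proposition 3 (Sampling radius of common patterns).**

1. If $\mathcal M\supseteq h\mathbb Z^2\cap\Omega$, then $\rho\le4h$.
2. If every $h$-square in $\Omega$ contains a sample, then $\rho\le Ch\sqrt{\log\log 4h}$.
3. Let $\Omega$ be square, and sample each pixel independently with probability $p$. If $16\le\ell\le N$ and $p\ell^2\ge C\log\log\ell$, then $\rho\le\ell$ everywhere with probability at least $1-C(n/\ell^2)e^{-p\ell^2/C}$.

The proof is in Appendix B. We can now state the main result.

**Theorem 4 (3D optimality from scattered samples).** There is $c>0$, depending only on $V$, with the following property. Suppose that $z^\diamond$ is sign consistent at scale $r$ and that
$$\rho(x)\le c\,r(x)\qquad\text{for all }x\in\Omega.$$
Then:

1. $z^\diamond$ is a minimizer of (L1).
2. A feasible $z$ is a minimizer if and only if $z=z^\diamond$ outside the tubes, and $\sigma_vD_vz(x)\ge0$ for all $v$ whenever $\operatorname{dist}(x,\mathcal E_\sigma)<r(x)$.
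3. Every minimizer $z$ satisfies, at every pixel,
$$|z(x)-z^\diamond(x)|\le C\sum_{y\in W_x}\big(|D_1z^\diamond(y)|+|D_2z^\diamond(y)|\big).$$

The proof is in Appendix C. In words, a minimizer may round off an edge without changing its sign, and it is exact at every pixel farther than $50\rho(x)$ from the edges.

To recover [1, Theorem 17], recall that grid samples split (L1) into independent patches. As in the proof of that theorem, let $\Omega$ be one patch together with the two sampled layers around it. There is a single class and $\mathcal F=\emptyset$, so $r$ may be any constant. The pixels outside $\Omega$ give $\rho\le N+4$, and Theorem 4 applies.

The constant $c$ produced by our proof is very small. For lattices, a separate argument (Appendix D) gives optimality with a practical constant. Call a profile *$L$-separated* if every pixel with a positive curvature is at distance at least $L$ from every pixel with a negative curvature.

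**Proposition 5 (Lattice samples).** Let $V=\{e_1,e_2\}$, and let $\mathcal M$ contain the frame and $h\mathbb Z^2\cap\Omega$. If $z^\diamond$ is $(4h+1)$-separated, then it is a minimizer of (L1).

### B. Necessary Conditions and Sample Complexity

In this subsection $V=\{e_1,e_2\}$ and $\Omega$ is square. We begin with samples chosen before the profile is known.

**Theorem 6 (Optimal number of samples).** Let $N\ge3$ and $1\le L\le N$ be integers. The smallest sample set for which every $L$-separated profile is a minimizer of (L1) has size $\Theta(\sqrt n+n/L^2)$. If $L\le N/4$, any such set made of complete rows and columns has size $\Omega(n/L)$.

The proof is in Appendix E. Next we fix an environment and let the resolution grow.

**Definition 7 (Scene).** A *scene* is a function $S$ on the plane that is affine on each face of a subdivision by finitely many segments and half-lines. These *edges* meet only at their endpoints, the *vertices*. The affine functions on the two sides of an edge differ. On each edge and at each vertex, $S$ agrees with one adjacent face.

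An edge is a *jump* if the two functions disagree along it. Otherwise it is a convex or a concave *crease*. A vertex is *mixed* if creases of both kinds end there.

Scenes are assumed generic with respect to $\square=[0,1]^2$: no edge is horizontal or vertical, no edge contains a corner of $\square$, and no vertex lies on $\partial\square$.

A scene is *continuous* if no jump meets $\square$, and *sign consistent* if in addition $\square$ contains no mixed vertex. Its profile is $z_N(x)=S(x/N)$.

**Theorem 8 (Sample complexity of a scene).** Let $m(N)$ be the least number of samples that, together with the frame, make $z_N$ a minimizer of (L1). As $N\to\infty$, with constants depending on $S$,
$$m(N)=\begin{cases}O(1)&\text{if $S$ is sign consistent,}\\ \Theta(\log n)&\text{if $S$ is continuous but not sign consistent,}\\ \Theta(\sqrt n)&\text{if $S$ is not continuous.}\end{cases}$$

In the first case a plain lattice suffices. In the other two, some samples must fall within a bounded number of pixels of specific locations. This gives a 3D counterpart of the equivalence in [1, Theorem 13].

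**Corollary 9 (3D sign consistency $\Leftrightarrow$ optimality).** Sample the frame, and each other pixel independently with probability $p$, where $p\to0$ and $pn/\log\log n\to\infty$. The probability that $z_N$ is a minimizer of (L1) tends to 1 if $S$ is sign consistent, and to 0 otherwise.

Both results are proved in Appendix F.

### C. Reconstruction from Noisy Samples

Exactness outside the tubes is stable under noise and under departures from sign consistency.

**Proposition 10 (Recovery error, noisy samples).** Assume the hypotheses of Theorem 4, with $\mathcal F=\emptyset$ and $\rho\le\ell$ for some $\ell\ge1$. Let the true profile be $z^\diamond+\zeta$, with $\zeta$ arbitrary, measured on $\mathcal M$ with errors at most $\varepsilon$. Let $z^\star$ minimize $f$ among profiles within $\varepsilon$ of every measurement. Then
$$\sum_{x\in\Omega\setminus\bigcup_\sigma\mathcal T_\sigma}|z^\star(x)-z^\diamond(x)-\zeta(x)|\le C\ell^2\big(f(\zeta)+\varepsilon|\mathcal M|\big).$$

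The proof is in Appendix G.

## VI. An Algorithm for Exact Recovery

The program of [1] cannot single out an oblique crease from few samples. Suppose both curvatures are positive at an unknown pixel. Raising that pixel by a small $t$ saves $4t$ there and costs at most $4t$ at its neighbors. Uniqueness therefore requires $\Omega(\sqrt n)$ samples along such a crease.

For 2D profiles, [1, Algorithm 1] breaks these ties by estimating signs and solving a second program. We solve a single linear program, whose weights do not depend on the data:
$$\min_z\ f_\eta(z)=\sum_x\sum_{v\in V}(1+\eta\|x\|^2)\,|D_vz(x)|\quad\text{subject to }z=z^\diamond\text{ on }\mathcal M.\tag{L1$_\eta$}$$

**Definition 11 (Exposed pixel).** An unknown pixel $x\in\mathcal T_\sigma$ is *exposed* if $\sigma=\pm(1,\dots,1)$ and there are $v\in\pm V$ and $s\ge1$ such that:

1. $D_vz^\diamond=0$ at $x+v,\dots,x+sv$;
2. neither $x+sv$ nor $x+(s+1)v$ is an unknown tube pixel.

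**Theorem 12 (Exact recovery).** Assume the hypotheses of Theorem 4, and that every unknown tube pixel is exposed. If $0<\eta\le cN^{-3}$, then $z^\diamond$ is the unique minimizer of (L1$_\eta$).

**Corollary 13 (Exact recovery of scenes).** Let $\Omega$ be square, $N$ large, and $0<\eta\le cN^{-3}$.

1. Let $V=\{e_1,e_2\}$. For every continuous scene there is a set of $O(\log n)$ pixels from which (L1$_\eta$) recovers $z_N$ exactly. The frame need not be sampled.
2. Let $S$ be sign consistent. Suppose that each angle between consecutive edges at a vertex in $\square$ has a vector of $\pm V$ in its interior. Then (L1$_\eta$) recovers $z_N$ from the frame and a lattice of $O(1)$ pixels. With probability tending to 1, the frame and $O(\log\log n)$ random pixels also suffice.

The proofs are in Appendix H. The samples in part 1 depend on the scene, as do the edge samples of [1, Proposition 8]. In part 2, $V=\{e_1,e_2\}$ is enough when all angles exceed $90^\circ$.

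## VII. Conclusion and Future Work

Complete rows and columns are not needed for 3D depth reconstruction. Scattered pixels suffice when their spacing is small compared with the distance between edges of different signs. The resulting sample counts are optimal up to constants for separated profiles and for generic scenes.

Several questions remain. We do not know whether the factor $\sqrt{\log\log 4h}$ is needed for irregular samples. Our converse covers generic piecewise planar scenes, not all profiles. Finally, this work is theoretical: the constants are not optimized, and the small value of $\eta$ calls for an accurate solver.

## Appendix A. Auxiliary Lemmas

**Lemma 14 (One-sided Poincaré inequality).** Let $\sigma_1,\sigma_2\in\{\pm1\}$. Let $\varphi:\mathbb Z^2\to\mathbb R$ satisfy $|\varphi|\le\varepsilon$ at the known pixels of $W_x$. Then, with an absolute constant $C$,
$$|\varphi(x)|\le C(\varepsilon+E),\qquad E=\sum_{y\in W_x}\big[(\sigma_1D_1\varphi(y))_-+(\sigma_2D_2\varphi(y))_-\big].$$

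*Proof.* We may assume that $x=0$ is unknown. Put $\ell=\rho(0)$ and $A=\varepsilon+E$. For each row of $W_0$, let $e_{\rm row}$ be the sum of $(\sigma_1D_1\varphi)_-$ along it. Define $e_{\rm col}$ likewise from $(\sigma_2D_2\varphi)_-$. Together these numbers sum to $E$.

We use one fact about a function on an integer interval. If the negative parts of its second differences sum to at most $e$, then each increment exceeds any later increment by at most $e$. Hence its mean slopes $[i,j]$ satisfy
$$[i,j]\le[j,l]+e,\qquad [i,j]\le[i,l]+e\qquad(i<j<l).\tag{1}$$
The same holds when the interval is traversed in the opposite direction.

A *vertical bar at* a pixel $o$ is a column of $W(o,2\ell)$, and a *horizontal bar at* $o$ is a row of it. For $\mu\ge0$, a vertical bar is *$\mu$-bounded* if $\sigma_1\varphi\le\mu$ on it. A horizontal bar is $\mu$-bounded if $\sigma_2\varphi\le\mu$ on it.

**Step 1: transferring a bound.** Let $o,o'\in W(0,40\ell)$ lie in one column, at least $40\ell$ apart. We construct a vertical bar at $o'$, independent of $\mu$, that is $(\mu/2+CA)$-bounded whenever some horizontal bar at $o$ is $\mu$-bounded.

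Changing the signs of $\varphi,\sigma_1,\sigma_2$ together, assume $\sigma_1=1$. After a vertical reflection, assume that $o$ is below $o'$ if $\sigma_2=1$, and above $o'$ if $\sigma_2=-1$.

Let $Q^*=W(o'+4\ell e_2,2\ell)$. Every column through $Q^*$ meets the horizontal bar, at distance at least $32\ell$ from $Q^*$. Apply (1) along the column, interpolating if $\sigma_2=1$ and extrapolating if $\sigma_2=-1$. For $y\in Q^*$ and $0\le s\le8\ell$ we obtain
$$\varphi_+(y-se_2)\le\varphi_+(y)+s\Big(\frac{\varphi_+(y)+\mu}{32\ell}+e_{\rm col}\Big).\tag{2}$$
Along rows, (1) gives the following. Suppose $\varphi_+(y')\le B$ at a pixel $y'$ in the row of $y$, at distance at least $d>0$. Then a unit step from $y$ toward $y'$ increases $\varphi_+$ by at most
$$B/d+e_{\rm row}.\tag{3}$$

Take an upward ladder $a_0,\dots,a_k$ in an $\ell$-square containing the center of $Q^*$. Put
$$T_j=2^{22(3/2)^j},\qquad d_j=\lfloor\ell/T_j\rfloor.$$
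Then $T_{j+1}=T_j^{3/2}$, $T_j^{1/2}\ge2^{j+11}$ and $d_k=0$.

From $a_j$, make $d_j$ double steps, each consisting of one horizontal step toward the column of $a_{j+1}$ and then one step down. This staircase stays in $Q^*$. Let $P_j$ be the maximum of $\varphi_+$ on it.

The pixels reached after $0,\dots,d_j$ double steps lie in distinct columns. Choose one whose column has $e_{\rm col}\le E/(d_j+1)\le T_jA/\ell$. Let $\Gamma_j$ follow the staircase to this pixel and then go straight down for $8\ell$ steps. The path $\Gamma_j$ does not depend on $\mu$. It meets every row of $Q^*$ that is not above $a_j$, and by (2),
$$\varphi_+\le\tfrac54P_j+\tfrac14\mu+8T_jA\quad\text{on }\Gamma_j.\tag{4}$$

We prove $P_j\le\mu/5+T_jA$ by downward induction. For $j=k$ we have $P_k\le\varepsilon$. If the claim holds for $j+1$, then (4) gives $\varphi_+\le\mu/2+10T_{j+1}A$ on $\Gamma_{j+1}$.

Since $a_{j+1}$ is not lower than $a_j$, each horizontal step of staircase $j$ heads toward a pixel of $\Gamma_{j+1}$ in its row. That pixel is at distance at least $2^{-j-5}\ell-2d_j\ge2^{-j-6}\ell$. The horizontal steps use distinct rows and the vertical steps use distinct columns, so their terms $e_{\rm row},e_{\rm col}$ sum to at most $E$. Adding (3) and (2) along the staircase gives
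$$\begin{aligned}P_j&\le A+\frac{2^{j+6}}{T_j}\Big(\frac\mu2+10T_{j+1}A\Big)+\frac{P_j+\mu}{32T_j}\\&\le\Big(1+\frac{T_j}3\Big)A+\frac{P_j+\mu}{100}.\end{aligned}$$
This implies the claim.

Thus $\varphi\le\mu/2+10T_0A$ on $\Gamma_0$, whose vertical part contains a bar at $o'$. By symmetry, Step 1 also holds with rows and columns exchanged.

**Step 2: closing the cycle.** Go around the four points $(\pm40\ell,\pm40\ell)$, applying the construction along each side. At each corner we get a bar parallel to the incoming side. It is perpendicular to the outgoing side, so it can serve as the given bar for that side.

Let $\mu\ge0$ be the least number for which all four bars are $\mu$-bounded. Step 1 gives $\mu\le\mu/2+CA$, hence $\mu\le CA$. Apply Step 1 once more, from each corner to the midpoint of its outgoing side. We obtain vertical bars at $(\pm40\ell,0)$ and horizontal bars at $(0,\pm40\ell)$, all $B$-bounded with $B=CA$.

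**Step 3: reaching the center.** Every row through $W(0,2\ell)$ meets both vertical bars, and every column meets both horizontal bars. By (1), the bar ahead bounds an increment on one side, and the bar behind bounds it on the other. Hence a unit step from $y$ within $W(0,2\ell)$ changes $\varphi$ by at most $(B+|\varphi(y)|)/\ell$, plus the corresponding $e_{\rm row}$ or $e_{\rm col}$.

Take a known pixel in $W(0,\ell)$. Join it to $0$ by at most one unit step, a diagonal staircase, and an antidiagonal staircase. This path stays in $W(0,2\ell)$ and has at most $2\ell+1$ steps. It makes at most three steps along any one row or column. Therefore
$$B+|\varphi(0)|\le(1+1/\ell)^{2\ell+1}(B+\varepsilon+3E)\le CA.\qquad\blacksquare$$

**Lemma 15 (Cutoffs).** Let $\tilde r\ge1$ be 1-Lipschitz on $\mathbb R^2$, let $\mathcal A$ be a set, and put $\delta=\min\{1,\operatorname{dist}(\cdot,\mathcal A)/\tilde r\}$. Then
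$$|\delta(y)-\delta(x)|\le0.03\quad\text{if }|y-x|\le\tilde r(x)/100.\tag{5}$$
Moreover, there is a smooth $\chi:\mathbb R^2\to[0,1]$ with $\chi=1$ where $\delta\le0.6$, $\chi=0$ where $\delta\ge0.7$, and $|\nabla^j\chi|\le C\tilde r^{-j}$ for $j=1,2$.

*Proof.* Between $x$ and $y$, both the distance to $\mathcal A$ and $\tilde r$ change by at most $\tilde r(x)/100$. This gives (5).

Choose a maximal family of points $x_i$ whose squares of radius $\tilde r(x_i)/400$ are disjoint. By maximality, the squares of radius $\tilde r(x_i)/150$ cover the plane. By comparing areas, those of radius $\tilde r(x_i)/100$ have bounded overlap. Normalizing rescaled copies of a fixed bump gives a partition of unity $\psi_i$, supported in the latter squares, with $|\nabla^j\psi_i|\le C\tilde r^{-j}$. Take $\chi=\sum_{\delta(x_i)\le0.65}\psi_i$. ∎

For the lower bounds, let $V=\{e_1,e_2\}$. We use the optimality condition of [1, Corollary 10]. A feasible $z$ minimizes (L1) if and only if there are $u_1,u_2:\mathbb Z^2\to[-1,1]$, zero on stencils that leave $\Omega$, such that
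$$u_i=\operatorname{sign}D_iz\ \text{ where }D_iz\ne0,\qquad D_1u_1+D_2u_2=0\ \text{ at unknown pixels}.\tag{6}$$
Call a pixel *saturated* if $u_1=u_2=1$ there.

**Lemma 16 (Rigidity of certificates).** Assume (6).

(a) If $x$ is unknown and saturated, then $u_1(x\pm e_1)=u_2(x\pm e_2)=1$.

(b) Let $d\ge1$. Suppose that, throughout $4d-1$ consecutive rows, $u_1=1$ on one of the columns $i,i+d$ and $u_1=-1$ on the other. Then these rows contain a known pixel in columns $i-d,\dots,i+2d$.

(c) Let $I$ be a segment of an oblique convex crease of $z$. There is $K$, depending only on its slope, with the following property. Suppose no other edge comes within $K$ of $I$, and all pixels within $K$ of the bounding box of $I$ are unknown. Then all pixels are saturated in a rectangle whose sides are within $K$ of those of the box.

*Proof.* (a) By (6) the four values sum to 4, and each is at most 1.

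(b) Suppose not, and say $u_1=1$ on column $i$. Let $\alpha$ be piecewise linear with values $0,-1,1,0$ at $i-d,i,i+d,i+2d$, and zero outside. Let $\beta$ be the tent of height $2d$ and slopes $\pm1$ on the given rows. Then $\varphi(x)=\alpha(x_1)\beta(x_2)$ is supported on unknown pixels.

The second differences of $\alpha$ at its four nodes are $(-1,3,-3,1)/d$. Also $\sum|\alpha|\le3d$, $\sum\beta=4d^2$, and the second differences of $\beta$ have total absolute value 4. Summation by parts gives the contradiction
$$0=\sum(u_1D_1\varphi+u_2D_2\varphi)\ge\frac4d\cdot4d^2-12d>0.$$

(c) After reflections and a transposition, the crease is the zero set of $t(x)=\alpha_1x_1+\alpha_2x_2-\gamma$ with $0<\alpha_1\le\alpha_2$. Near $I$, we have $D_iz>0$ exactly where $|t|<\alpha_i$.

In each row crossed by $I$, the pixels with $|t|<\alpha_2$ form a run. The run contains a pixel with $|t|<\alpha_1$, which is saturated. By (a), the whole run is saturated.

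Runs in consecutive rows touch, at least diagonally. Indeed, take the pixel $x$ of a run with $-\alpha_1<t(x)\le0$. Then $x+e_2$ or $x+e_2-e_1$ belongs to the next run.

Within the bounding box of these runs, consider the component of saturated pixels that contains them, with diagonal adjacency allowed. By (a), two diagonally adjacent saturated pixels saturate their $2\times2$ block. So any saturated pixel adjacent to a saturated rectangle extends it by a full row or column. A maximal rectangle in the component is therefore the whole component, which must be the bounding box. ∎

**Lemma 17 (Scales for scenes).** Let $S$ be a continuous scene and $\Omega$ square. Let $P$ consist of the vertices, the corners of $\square$, and the points where edges cross $\partial\square$. For all small $\kappa>0$ and then all large $N$:

(a) If $S$ is sign consistent and $\mathcal F=\emptyset$, then $z_N$ is sign consistent at scale $\kappa N$.

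(b) For every sample set, $z_N$ is sign consistent at scale
$$r(x)=\min\{\kappa N,(\kappa\operatorname{dist}(x,NP)-2b)_+\}.$$
For any fixed $c>0$, some set of $O(\log N)$ samples has $\rho\le cr$.

In both cases, tube pixels with $r>0$ belong to the classes $\pm(1,\dots,1)$.

*Proof.* If the segment spanned by a stencil meets no closed convex crease, then $S(\cdot/N)$ is concave along it. So positive curvatures lie within $b$ of the dilated convex creases, and negative ones within $b$ of the concave creases. Label an edge pixel $\pm(1,\dots,1)$ when possible, and by any compatible $\sigma$ otherwise. Two pixels of different classes, or one pixel with a nonconstant label, then carry curvatures of both signs.

(a) The closed convex and concave creases are disjoint in $\square$, hence a positive distance apart.

(b) Distinct edges meet each other and $\partial\square$ only in $P$, at nonzero angles. Hence there is $C_S\ge1$ such that, for $o\in[-1,2]^2$,
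$$o\text{ is within }t\text{ of two edges, or of an edge and }\partial\square\ \Longrightarrow\ \operatorname{dist}(o,P)\le C_St.\tag{7}$$
Suppose a pixel $x$ violates Definition 2 or the last assertion of the lemma. Then $r(x)>0$, and (7) applies to $x/N$ with
$$t=(r(x)+2b)/N\le\kappa\operatorname{dist}(x/N,P).$$
This is impossible if $\kappa<1/C_S$.

Put $K=\max(800,16/c)$. For each $h=1,2,4,\dots\le N$, sample the pixels of $h\mathbb Z^2\cap\Omega$ where $r\le Kh$. Each level has $O(1)$ pixels.

An unknown $x$ has $r(x)>K$, so $Kh/4\le r(x)<Kh/2$ for some level $h$. Then $r\le Kh$ on $W(x,200h)$, and all points of $h\mathbb Z^2$ in this window are known. As in Proposition 3(1), $\rho(x)\le4h\le cr(x)$. ∎

## Appendix B. Proof of Proposition 3

By symmetry it suffices to find upward ladders.

(1) A $4h$-square contains two lattice points of one row at distance $h$. Alternate between them.

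(2) Let $\ell=4Jh$ and divide an $\ell$-square into $h$-squares, called blocks. Each block contains a known pixel.

In the lowest $J$ block rows, pick one known pixel per block row, alternately in block columns $1$ and $4J$. In the remaining block rows, pick one in each of the block columns $3,7,\dots,4J-5$ or $5,9,\dots,4J-3$, according to the parity of the block row. Sort all these pixels by height.

The first $J-1$ horizontal gaps are at least $\ell/2$. The later ones exceed $h=\ell/(4J)$, which is at least $2^{-j-5}\ell$ for $j\ge J-1$. There are at least $J^2$ pixels, and $J=\lceil C\sqrt{\log\log4h}\rceil$ gives $J^2\ge k+1$.

(3) Tile the plane by $t$-squares, where $t=\lfloor\ell/4\rfloor$. Every $\ell$-square contains a tile that is entirely inside or entirely outside $\Omega$. An outside tile supplies a ladder as in (1).

In an inside tile, number the pixels of the leftmost $\lfloor t/3\rfloor$ columns row by row from the bottom. Do the same for the rightmost $\lfloor t/3\rfloor$ columns. At trial $i$, inspect pixel $i$ on the current side, and switch sides if it is sampled. The sampled pixels found have nondecreasing heights and horizontal gaps at least $t/3\ge\ell/32$.

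Their number is binomial, with mean $pt\lfloor t/3\rfloor\ge2(k+1)$. By the Chernoff bound, it is less than $k+1$ with probability at most $e^{-p\ell^2/C}$. A union bound over tiles and directions completes the proof. ∎

## Appendix C. Proof of Theorem 4

We allow the weight $w=1+\eta\|x\|^2$ with $0\le\eta\le N^{-2}$, for use in Appendix H. Let $z$ be feasible, and extend $\varphi=z-z^\diamond$ by zero. Then $\varphi$ vanishes at all known pixels.

Call a stencil *active* if it contains an unknown pixel. On inactive stencils $D_v\varphi=0$. An active stencil that leaves $\Omega$ contains a pixel of $\mathcal F$.

For small $c$, every unknown $x$ satisfies
$$r(x)\ge4/c\ge200b,\qquad W_x\subseteq W(x,r(x)/100).$$

**An approximate certificate.** Apply Lemma 15 to each $\mathcal E_\sigma$ with $\tilde r=\max(r,1)$, obtaining $\delta_\sigma$ and $\chi_\sigma$. Put
$$\delta=\min_\sigma\delta_\sigma,\qquad u_v=\sum_\sigma\sigma_v\chi_\sigma.$$
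Consider a pixel $y$ within $r(x)/100$ of an unknown $x$, such as the center of an active stencil. There $\tilde r=r>b$. By Definition 2, at most one $\delta_\sigma(y)$ is less than 1. In that case $0\le\sigma_vu_v(y)\le1$, and no stencil at $y$ meets $\mathcal F$. Otherwise $u_v(y)=0$.

It follows that $u_v=0$ on active stencils that leave $\Omega$. On the other active stencils, $u_vD_vz^\diamond=|D_vz^\diamond|$. On these define
$$g(y,v)=|D_vz(y)|-u_v(y)D_vz(y)\ge0.$$
Set $g=0$ on all remaining stencils, and let $G=\sum g$. Summation by parts gives
$$f_\eta(z)-f_\eta(z^\diamond)=\sum wg+\sum_x\varphi(x)\sum_vD_v(wu_v)(x).\tag{8}$$

**Control of the error.** If $\delta_\sigma(y)<1$ and the stencil is active, then $g(y,v)\ge(\sigma_vD_vz(y))_-$. So whenever $\delta_\sigma(y)<1$,
$$(\sigma_vD_v\varphi(y))_-\le g(y,v)+|D_vz^\diamond(y)|,\tag{9}$$
where the last term is read as zero if the stencil leaves $\Omega$.

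Let $x$ be unknown with $\delta_\sigma(x)<0.8$. By (5), inequality (9) holds throughout $W_x$. Lemma 14 gives
$$|\varphi(x)|\le C\sum_{y\in W_x}\sum_{i=1,2}\big(g(y,e_i)+|D_iz^\diamond(y)|\big).\tag{10}$$
Let $Y$ be the set of unknown pixels with $1/2<\delta<0.8$. For $x\in Y$, the window $W_x$ contains no edge pixel, so
$$|\varphi(x)|\le C\sum_{y\in W_x}\sum_{i=1,2}g(y,e_i).\tag{11}$$

**The main inequality.** Consider the last sum in (8) at an unknown $x$.

- If $\delta(x)\ge0.8$, then $u_v=0$ near $x$.
- If $x\in\mathcal T_\sigma$, then $u_v=\sigma_v$ near $x$, so $D_v(wu_v)(x)=2\eta\sigma_v\|v\|^2$.
- If $x\in Y$, then $r(x)\le2N$, because the distance from $x$ to the edge set lies between $r(x)/2$ and $N$. Near $x$ we have $|\nabla^jw|\le CN^{-j}$ for $j=0,1,2$. Hence $|D_v(wu_v)(x)|\le C/r(x)^2$.

If $y\in W_x$ with $x$ unknown, then $r(x)$ and $r(y)$ agree within a factor 2, $|x-y|\le100cr(y)$, and $cr(y)\ge2$. So a given $y$ lies in at most $Cc^2r(y)^2$ such windows.

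By (11), the total contribution of $Y$ to the last sum in (8) is at most $Cc^2G$ in absolute value, with $C$ independent of $c$. Choose $c$ so that this is at most $G/2$. Then
$$f_\eta(z)-f_\eta(z^\diamond)\ge\frac G2+2\eta\sum_\sigma\Big(\sum_v\sigma_v\|v\|^2\Big)\sum_{x\in\mathcal T_\sigma}\varphi(x).\tag{12}$$
For $\eta=0$ this proves claim 1, and shows that every minimizer has $G=0$.

**If $G=0$, then $\varphi=0$ outside the tubes.** On $Y$ this follows from (11). Let $x$ be unknown with $\delta(x)\ge0.8$. On $W(x,r(x)/100)$ there are no edge pixels and $u_v=0$. So $|D_v\varphi|=g$ on all stencils inside $\Omega$ centered there.

If $\mathcal F=\emptyset$, stencils that leave $\Omega$ are inactive. Lemma 14 then shows that (11) holds at $x$ too, for any feasible $z$.

If $\mathcal F\ne\emptyset$, then $r\le\min(N_1,N_2)$. So the rectangle $R=W(x,r(x)/100)\cap\Omega$ has at least $r(x)/100$ rows and columns. Since $G=0$, the function $\varphi$ is affine along each row and column of $R$, and thus equals a bilinear polynomial there. For small $c$, the four pixels $x'$ of a central $2\times2$ block have $W_{x'}\subseteq R$. Lemma 14, applied to the polynomial, shows that it vanishes on this block. It is therefore zero.

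**Claims 2 and 3.** A minimizer has $G=0$. Claim 3 follows from the previous step and (10).

Now let $\operatorname{dist}(x,\mathcal E_\sigma)<r(x)$. On an active stencil at $x$, $g=0$ gives $\sigma_vD_vz(x)\ge0$. On an inactive one, $D_vz(x)=D_vz^\diamond(x)$, and $x$ belongs to no class other than $\mathcal E_\sigma$. This proves necessity in claim 2.

Conversely, suppose $z$ satisfies the conditions of claim 2. Then $\varphi$ is supported on unknown tube pixels, so the last sum in (8) vanishes for $\eta=0$. A stencil with $D_v\varphi=0$ has $g=0$. Any other stencil contains an unknown pixel of some $\mathcal T_\sigma$. At its center $\delta_\sigma\le0.53$ and $u_v=\sigma_v$, so the sign condition gives $g=0$. Hence $f(z)=f(z^\diamond)$. ∎

## Appendix D. Proof of Proposition 5

Let $z$ be feasible and extend $\varphi=z-z^\diamond$ by zero. Tile the plane by closed squares of side $2h$ with corners in $2h\mathbb Z^2$. Then $\varphi$ vanishes at all corners and centers of tiles.

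Give a tile $Q$ the label $\lambda_Q=1$, $-1$ or $0$, according as it contains positive curvature of $z^\diamond$, negative curvature, or neither. By separation, this is well defined, and tiles sharing a side never have opposite labels. For a side $s$, let $\lambda_s$ be the nonzero label of an adjacent tile, or $0$ if there is none.

For a unit segment $e$ joining adjacent pixels, let $k_e$ be the mean, over its endpoints, of the second difference of $\varphi$ perpendicular to $e$.

The diagonals cut each tile into four triangles, one on each side. Let $A_s$ be the sum of $k_e$ over the segments parallel to $s$ in the union of the two triangles on $s$. Let $B_{s,Q}$ be the sum over the segments perpendicular to $s$ in the triangle of $Q$ on $s$. If $s$ separates $Q$ and $Q'$, with centers $o_Q$ and $o_{Q'}$, then
$$\sum_{s'\subset\partial Q}B_{s',Q}=\sum_{\text{corners of }Q}\varphi-4\varphi(o_Q),$$
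$$A_s-B_{s,Q}-B_{s,Q'}=2\varphi(o_Q)+2\varphi(o_{Q'})-2\sum_{\text{ends of }s}\varphi.$$

To verify these identities, let $(\gamma_1,\gamma_2)$ be the mean horizontal and vertical differences of $\varphi$ on each unit square with pixel corners. Then $k_e$ is the jump across $e$ of the component of $\gamma$ normal to $e$. Summing jumps along rows and columns leaves terms $\pm\gamma_1\pm\gamma_2$ on the unit squares crossed by the tile diagonals. Each is the difference of $\varphi$ along that diagonal, so the terms telescope to the stated values.

Both right-hand sides vanish. Therefore
$$\sum_s\lambda_sA_s+\sum_Q\sum_{s\subset\partial Q}(2\lambda_Q-\lambda_s)B_{s,Q}=0.$$
This has the form $\sum_et_ek_e=0$, where $|t_e|\le1$ and $t_e=\lambda_Q$ throughout every tile with $\lambda_Q\ne0$.

Let $u_1(x)$ and $u_2(x)$ be the means of $t_e$ over the two vertical and the two horizontal segments at $x$, respectively. Then $|u_i|\le1$, $u_iD_iz^\diamond=|D_iz^\diamond|$, and $\sum u_iD_i\varphi=0$. Since the frame is sampled, $D_i\varphi=0$ on stencils that leave $\Omega$. Thus
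$$f(z)\ge\sum u_iD_iz=\sum u_iD_iz^\diamond=f(z^\diamond).\qquad\blacksquare$$

## Appendix E. Proof of Theorem 6

For the upper bound, use Proposition 5 with $h=\lfloor L/5\rfloor$, or sample every pixel if $L<5$.

Now suppose that $\mathcal M$ makes every $L$-separated profile optimal. For $2\le j\le N-1$, the convex profile $|x_1+x_2-2-j|$ saturates the pixel $(2,j)$. Since $u_1(1,j)=0$, Lemma 16(a) forces $(2,j)\in\mathcal M$. Hence $|\mathcal M|\ge N-2$.

The profile $|x_1-i|-|x_1-i-L|$ is $L$-separated. Lemma 16(b) with $d=L$ then shows that every $4L$-square in $\Omega$ contains a sample. Hence $|\mathcal M|\ge\lfloor N/(4L)\rfloor^2$. The two bounds together give $\Omega(\sqrt n+n/L^2)$.

Finally, let $\mathcal M$ be a union of complete rows and columns. It cannot omit both $4L$ consecutive rows and $4L$ consecutive columns. So $|\mathcal M|\ge N\lfloor N/(4L)\rfloor$. ∎

## Appendix F. Proof of Theorem 8 and Corollary 9

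**Upper bounds.** For a sign consistent scene, combine Lemma 17(a), Theorem 4 and a lattice of spacing $\lfloor c\kappa N/4\rfloor$. For a continuous scene, use Lemma 17(b) and Theorem 4. For any scene, sample the $O(N)$ stencils centered at edge pixels, as in [1]. Every feasible profile then costs $f(z_N)$ on those stencils alone.

**Jumps.** Choose a piece of a jump in the interior of $\square$, away from other edges, on which the size of the jump is bounded below. After reflections and a transposition, its high side is a half-plane with inward normal $(\alpha_1,\alpha_2)$, where $0<\alpha_1\le\alpha_2$.

In each of $\Omega(N)$ rows crossing this piece, let $x$ be the last pixel on the low side. Then $x+e_1$ and $x+e_2$ are on the high side. Increments within a face are $O(1/N)$, so for large $N$,
$$D_1z_N(x)>0,\qquad D_2z_N(x)>0,\qquad D_1z_N(x+e_1)<0.$$
By Lemma 16(a), each such $x$ must be sampled if $z_N$ is optimal.

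**Mixed vertices.** Let $S$ be continuous with a mixed vertex in $\square$, and let $\tau_i$ be the unit directions of the creases leaving it. The gradient jumps around the vertex sum to zero. Thus $\sum_i\nu_i\tau_i=0$, with $\nu_i>0$ for convex creases and $\nu_i<0$ for concave ones.

If every convex crease lay in the quadrant opposite to every concave crease, all $\nu_i\tau_i$ would lie in one open quadrant. This is impossible. So, after a symmetry of the square, one convex and one concave crease both point into the upper half-plane.

Center the coordinates at the dilated vertex and write these creases as $x_1=\alpha_\pm x_2$. Put $\alpha=1+\max|\alpha_\pm|$, $\lambda=100\alpha$, and
$$B_t=\{t\le x_2\le\lambda t,\ |x_1|\le\alpha\lambda t\}.$$
We claim that if $z_N$ is optimal, then $B_t$ contains a sample whenever $t_0\le t\le\kappa_0N$. Here $t_0$ is a large constant. The constant $\kappa_0$ is so small that these boxes lie in $\Omega$, avoid the frame, and meet only edges incident to the vertex.

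Suppose $B_t$ has no sample. Apply Lemma 16(c), to $z_N$ and to $-z_N$, along the two creases between heights $2t$ and $\lambda t/2$. We obtain two columns with $|x_1|\le3\alpha t$ on which $u_1=1$ and $u_1=-1$, respectively, at all heights from $3t$ to $\lambda t/3$.

These columns are distinct, and their distance is $d\le6\alpha t$. The range of heights has length at least $30\alpha t$, so it contains at least $4d$ rows. Lemma 16(b) gives a sample in $B_t$, a contradiction.

The boxes with $t=t_0(2\lambda)^j$ are disjoint, so $\Omega(\log N)$ samples are needed. This proves Theorem 8.

**Random samples.** If $S$ is sign consistent, apply Proposition 3(3) with $\ell=\lfloor c\kappa N\rfloor$, followed by Lemma 17(a) and Theorem 4. Otherwise, optimality requires a sample in a fixed set of $O(1)$ pixels outside the frame: either $B_{t_0}$ or one specific pixel at a jump. This has probability $O(p)\to0$. ∎

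## Appendix G. Proof of Proposition 10

Let $\xi=z^\star-z^\diamond-\zeta$ on $\mathcal M$, and $\xi=0$ elsewhere. Then $|\xi|\le2\varepsilon$, and $z=z^\star-\zeta-\xi$ is feasible for (L1). Since $f(z^\star)\le f(z^\diamond+\zeta)$, inequality (12) gives
$$G/2\le f(z)-f(z^\diamond)\le2f(\zeta)+f(\xi)\le2f(\zeta)+8|V|\varepsilon|\mathcal M|.$$
Because $\mathcal F=\emptyset$, inequality (11) holds at every unknown pixel outside the tubes. At these pixels $\varphi=z^\star-z^\diamond-\zeta$. Summing (11) bounds their total error by $C\ell^2G$. The sampled pixels add at most $2\varepsilon|\mathcal M|$. ∎

## Appendix H. Proof of Theorem 12 and Corollary 13

**Theorem 12.** We use the notation of Appendix C. Let $U$ be the set of unknown tube pixels. Take $x\in U\cap\mathcal T_\sigma$ with $\sigma=(1,\dots,1)$; the other sign is symmetric.

Choose $v$ and the least $s$ as in Definition 11. By minimality, no two consecutive pixels among $x,\dots,x+sv$ are both outside $U$. So $s\le N$, and consecutive members of $U$ on this ray are within $2b$ of each other. By (5), they all lie in $\mathcal T_\sigma$, and $\delta_\sigma\le0.53$ at $x,\dots,x+(s+1)v$.

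The last two of these pixels are therefore known or in $Y$. By (11), $|\varphi|\le CG$ at both. By (9), $D_v\varphi\ge-g$ at $x+v,\dots,x+sv$. The identity
$$\varphi(x)=\sum_{j=1}^sjD_v\varphi(x+jv)+(s+1)\varphi(x+sv)-s\varphi(x+(s+1)v)$$
now gives $\varphi(x)\ge-CNG$. Hence $\varphi(x)\ge|\varphi(x)|-CNG$.

Insert this in (12), with $\Lambda=2\sum_v\|v\|^2$ and $|U|\le N^2$. For small $c$,
$$f_\eta(z)-f_\eta(z^\diamond)\ge\frac G2+\eta\Lambda\Big(\sum_U|\varphi|-CN^3G\Big)\ge\frac G4+\eta\Lambda\sum_U|\varphi|.$$
So a minimizer has $\varphi=0$ on $U$ and $G=0$. By Appendix C, $\varphi$ also vanishes outside the tubes. ∎

**Corollary 13.** For part 1, use the scale and samples of Lemma 17(b). For part 2, use Lemma 17(a) and Proposition 3. It remains to show that each $x\in U$ is exposed. Its label is constant by Lemma 17.

Put $R=r(x)\ge200b$. For any fixed $\lambda$ and small enough $\kappa$, the edges within $\lambda R$ of $x$ have a simple form:

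- In part 1 they form a single line, by (7) and the bound $R\le\kappa\operatorname{dist}(x,NP)$.
- In part 2, by compactness of $\square$, they form a single line or the rays at one vertex in $\square$. The scene is convex or concave near that vertex, so all its angles are at most $180^\circ$.

In both cases $x$ lies in a closed convex angle on which the scene is affine within this window. Some $v\in\pm V$ points into the interior of the angle. Thus $x+jv$ is at distance at least $\theta j$ from its sides, where $\theta\in(0,1]$ depends only on $S$ and $V$.

Take $\lambda=20b/\theta$, then $\kappa\le1/\lambda$ small enough, and $s=\lceil3R/\theta\rceil$. The ray up to $x+(s+1)v$ stays within $\lambda R/5$ of $x$, so $D_vz_N=0$ along it. Its last two pixels are at distance at least $3R-b$ from the edge set. Since $r$ is $\kappa$-Lipschitz, $r\le2R$ at those pixels, so they lie outside the tubes. Hence $x$ is exposed, and Theorem 12 applies. ∎
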